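# A short proof of the complexity classification of lot sizing with carbon emission constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absi, Dauzère-Pérès, Kedad-Sidhoum, Penz and Rapine classified the single-item uncapacitated lot-sizing problem with several supplying modes under four limits on the average carbon emission per unit. This paper gives a shorter proof of their classification. With nonnegative costs and linear holding costs, the periodic case is a classical lot-sizing problem on a longer horizon, solvable in $O(TM^2\log(TM))$ time for $T$ periods and $M$ modes. The cumulative case, the global case and the rolling case (with the window length in the input) are *NP*-hard, even for stationary instances with unit demands. One direct reduction, checked by one chain of inequalities, covers all three.

*Keywords:* Lot sizing; Carbon emission; Complexity; Exact cover

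## 1. Introduction

A company that must limit the carbon footprint of its products can offset a cheap, polluting source of supply with a cleaner and more expensive one. The difficulty of planning its orders depends on the time span over which such offsets are allowed.

Benjaafar et al. [3] add a cap on total emissions to lot-sizing models, and Retel Helmrich et al. [7] show that lot sizing with such a cap is *NP*-hard. Absi et al. [1] bound instead the average emission per unit supplied. They prove that the problem is polynomial when the average is taken period by period. They also prove that it is *NP*-hard when the average is cumulative, global or rolling, even with stationary data and unit demands. Later work extends the periodic model to fixed emissions [2] and to inventory bounds [6]. We know of no other proof of the classification itself.

The hardness proof of [1] starts from the Money Changing Problem and passes through two cardinality-constrained versions of it. It then introduces a special clean mode, shows that this mode is used exactly once and that each period uses exactly one mode, and locates the inventory by an interchange argument. Further estimates show that this inventory is zero. The proof for the global constraint is omitted. The periodic case is solved by a decomposition, a computation of lower envelopes and a dedicated dynamic program.

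The main contribution of this paper is a hardness proof that needs none of these steps. We keep the basic device of [1]: unit demands, expensive storage, and setup costs that grow as emissions fall. We calibrate it so that the total emission saving, in suitable units, is a lower bound on the cost of *every* solution. Equality then forces the required structure. Karp's encoding of sets as integers [5] lets us start directly from Exact Cover by 3-Sets.

We also shorten the periodic case. Treating a pair of modes as a single mode is an idea of [1]. We justify it by the standard fact that a concave cost is minimized at a vertex (see [9] for its use in lot sizing). The familiar device of giving each supply option its own period then leaves a classical lot-sizing problem. The only results we use without proof are the *NP*-completeness of Exact Cover by 3-Sets [4] and the algorithm of Wagelmans et al. [8] for classical lot sizing.

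Section 2 recalls the models. Section 3 treats the periodic constraint, Section 4 the cumulative constraint, and Section 5 the global and rolling constraints. Section 6 concludes.

## 2. Mathematical programming models

We use the models of [1]. There are $T$ periods and $M$ supplying modes, and all data are nonnegative.

**Parameters:**

- $d_t$: demand in period $t$;
- $h_t$: unit holding cost at the end of period $t$;
- $p_t^m$, $f_t^m$: unit cost and setup cost of mode $m$ in period $t$;
- $e_t^m$: emission per unit supplied by mode $m$ in period $t$;
- $E_t^{\max}$: limit on the average emission per unit in period $t$.

**Variables:**

- $x_t^m\ge0$: quantity ordered with mode $m$ in period $t$;
- $y_t^m\in\{0,1\}$: the corresponding setup decision;
- $s_t\ge0$: inventory at the end of period $t$, with $s_0=0$.

Without emission constraints, the problem is

$$\min\ \sum_{t=1}^T\sum_{m=1}^M\left(p_t^mx_t^m+f_t^my_t^m\right)+\sum_{t=1}^T h_ts_t \tag{1}$$

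subject to

$$\sum_{m=1}^M x_t^m=d_t+s_t-s_{t-1},\qquad t=1,\dots,T, \tag{2}$$

$$x_t^m>0\ \Rightarrow\ y_t^m=1,\qquad t=1,\dots,T,\quad m=1,\dots,M. \tag{3}$$

In [1], Constraint (3) is written $x_t^m\le(d_t+\dots+d_T)y_t^m$. Our complexity results hold for that form too. The solutions we construct have $s_T=0$ and hence satisfy it, and our lower bounds on the cost use only (3).

Let $\bar e_t^m=e_t^m-E_t^{\max}$, and let $\bar E_t=\sum_m\bar e_t^mx_t^m$ be the excess emission in period $t$. Each of the four problems adds one of the following constraints.

*Periodic constraint (ULS-PC):*

$$\bar E_t\le0,\qquad t=1,\dots,T. \tag{4}$$

*Cumulative constraint (ULS-CC):*

$$\bar E_1+\dots+\bar E_t\le0,\qquad t=1,\dots,T. \tag{5}$$

*Global constraint (ULS-GC), with $E_t^{\max}$ constant:*

$$\bar E_1+\dots+\bar E_T\le0. \tag{6}$$

*Rolling constraint (ULS-RC), with a window length $R$ given in the input:*

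$$\bar E_{t-R+1}+\dots+\bar E_t\le0,\qquad t=R,\dots,T. \tag{7}$$

An instance is *stationary* if no parameter depends on $t$, in which case we drop this index. We write $[z>0]$ for the indicator of $z>0$.

## 3. The problem with the periodic carbon emission constraint

We first remove the emission constraint, and then reduce to a single mode.

### 3.1. ULS-PC problem analysis

An order of total size $X>0$ in period $t$ satisfies (4) exactly when it equals $Xb$ for some $b$ in

$$P_t=\Big\{b\in\mathbb R_+^M:\ \sum_m b^m=1,\ \ \sum_m\bar e_t^mb^m\le0\Big\}.$$

We call the vertices of $P_t$ the *blends* of period $t$. Since $P_t$ is a simplex cut by a half-space, a blend is either a vertex of the simplex or a point where an edge crosses the bounding hyperplane. Thus it is one of the following:

- a single mode $u$ with $\bar e_t^u\le0$;
- a mixture of two modes $u,v$ with $\bar e_t^u<0<\bar e_t^v$, in the proportions $\bar e_t^v:(-\bar e_t^u)$.

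A period has at most $M^2$ blends, which can be listed in $O(M^2)$ time. We regard a blend $b$ as a mode with setup cost $F_b=\sum_m f_t^m[b^m>0]$ and unit cost $p_b=\sum_m p_t^mb^m$.

**Theorem 1.** *ULS-PC is equivalent to the problem without emission constraints whose modes in period $t$ are the blends of period $t$. Any solution of either problem gives a solution of the other with the same inventories and no larger cost.*

**Proof.** Ordering $X>0$ units in the proportions $b\in P_t$ costs

$$\sum_m\big(p_t^mXb^m+f_t^m[b^m>0]\big).$$

This function of $b$ is concave, because $f_t^m\ge0$. It is therefore minimized over $P_t$ at a blend $b$, where its value is $F_b+p_bX$. Hence each order can be replaced by the same quantity of one blend.

Conversely, a sum of nonnegative multiples of blends satisfies (4), by linearity. It costs no more than these blends cost separately, since a shared setup is paid only once. □

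The proof leaves inventories unchanged, so it also applies to nonlinear holding costs. It thus yields both the two-mode property and the reformulation of [1, Theorems 1 and 2].

### 3.2. An algorithm for the ULS-PC problem

Wagelmans et al. [8] solve the classical single-mode problem in $O(N\log N)$ time on $N$ periods. We use their result in the following form. Given nonnegative demands $\delta_i$, setup costs $F_i$ and unit costs $c_i$, the algorithm finds an optimal solution of

$$\min_{z\ge0}\ \sum_{i=1}^N\big(c_iz_i+F_i[z_i>0]\big)\quad\text{s.t.}\quad \sum_{j\le i}z_j\ge\sum_{j\le i}\delta_j,\quad i=1,\dots,N, \tag{8}$$

whose total production equals the total demand.

**Theorem 2.** *With linear holding costs, ULS-PC can be solved in $O(TM^2\log(TM))$ time.*

**Proof.** Consider the equivalent problem of Theorem 1. Each $s_t$ is cumulative supply minus cumulative demand. We may therefore drop the holding costs and add $h_t+\dots+h_T$ to every unit cost of period $t$, which changes the objective by a constant.

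Number all the blends $1,\dots,N$ in chronological order, so that $N\le TM^2$. Let $N_t$ be the number of blends in periods $1,\dots,t$, and let $z_i$ be the quantity ordered of blend $i$. The only constraints on $z\ge0$ are

$$z_1+\dots+z_{N_t}\ \ge\ d_1+\dots+d_t,\qquad t=1,\dots,T.$$

If $N_t=0$ and $d_t>0$ for some $t$, the instance is infeasible. Otherwise this is Problem (8) with $\delta_i=\sum_{t:\,N_t=i}d_t$. □

This bound is at least as good as the bound $O(TM^2\log M+T^2)$ of [1]. Indeed, $\log(TM)\le5\log M$ when $T\le M^4$, and $M^2\log(TM)=O(T)$ otherwise.

## 4. The problem with the cumulative carbon emission constraint

We reduce from *Exact Cover by 3-Sets*, which is *NP*-complete [4, Problem SP2]. An instance consists of the set $U=\{1,\dots,3n\}$ and three-element subsets $C_1,\dots,C_M$ of $U$, called triples. The question is whether $n$ of the triples partition $U$.

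**Theorem 3.** *ULS-CC is NP-hard, even on stationary instances with unit demands.*

**Proof.** As in [5], define the weight $w_m$ of triple $C_m$ and a target $W$ by

$$w_m=\sum_{j\in C_m}(n+1)^j,\qquad W=\sum_{j\in U}(n+1)^j.$$

In a list of at most $n$ triples, with repetitions allowed, each element $j$ occurs at most $n$ times. Its number of occurrences is therefore digit $j$ of the total weight in base $n+1$. Hence *such a list has total weight $W$ if and only if it partitions $U$.*

Take $T=n$ periods with unit demands and one mode per triple, with

$$f^m=w_m,\qquad p^m=0,\qquad h=W+1,\qquad e^m=n(W-w_m),\qquad E^{\max}=(n-1)W.$$

These are nonnegative integers of $O(n\log n)$ bits, and $\bar e^m=W-nw_m$. We show that an exact cover exists if and only if some feasible solution costs at most $W$.

Assume first that an exact cover exists. List its $n$ triples by nonincreasing weight, and order one unit in period $t$ with the $t$-th of them. The cost is $W$. The $t$ largest of $n$ numbers with sum $W$ add up to at least $tW/n$, so (5) holds.

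Conversely, consider a solution of cost at most $W$ that satisfies (5) for $t=T$. This constraint reads

$$n\sum_{t,m}w_mx_t^m\ \ge\ W\sum_{t,m}x_t^m,$$

and at least $n$ units are ordered in total. Hence $\sum_{t,m}w_mx_t^m\ge W$.

Let $v_t\le W$ be the largest weight of a mode used in period $t$, with $v_t=0$ if nothing is ordered, and let $S=\sum_ts_t$. The bound on the cost gives $\sum_tv_t+(W+1)S\le W$. By (2), at most $1+s_t$ units are ordered in period $t$. Therefore

$$W\ \le\ \sum_{t,m}w_mx_t^m\ \le\ \sum_tv_t(1+s_t)\ \le\ \sum_tv_t+WS\ \le\ W-S.$$

It follows that $S=0$ and $\sum_tv_t=W$. The nonzero $v_t$ are thus the weights of a list of at most $n$ triples with total weight $W$, and this list partitions $U$. □

The horizon is $n$, so the reduction is polynomial even when the periods are listed one by one in the input.

The instances can also be taken to satisfy the feasibility assumption of [1], namely that some mode has $\bar e^m\le0$. Outside trivial cases, $n\ge2$ and some triple contains the element $3n$. Its weight is at least $(n+1)^{3n}\ge W/2\ge W/n$.

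## 5. The problem with the global or rolling carbon emission constraint

The same reduction settles the two remaining cases.

**Theorem 4.** *ULS-GC, and ULS-RC with $R$ part of the input, are NP-hard, even on stationary instances with unit demands.*

**Proof.** Constraint (6) is Constraint (5) for $t=T$. In the proof of Theorem 3, the solution built from an exact cover satisfies this constraint, and the converse uses no other emission constraint. This proves the result for ULS-GC. For $R=T$, Constraint (7) coincides with (6). □

## 6. Conclusion and further research directions

We have reproved the full classification of [1]. Under the periodic constraint with linear holding costs, the problem is classical lot sizing with one period per blend. Under the other three constraints, setup costs that match emission savings let a stationary instance with unit demands express an exact cover.

As in [1], the reduction uses exponentially large numbers, so it does not establish strong *NP*-hardness. It also treats the rolling constraint through the case $R=T$. It would be interesting to know whether it can be adapted to a fixed window length $R\ge2$.
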